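# How many correlation functions determine the power spectrum of random diagonal matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The form factor approximation presumes that two-point correlations fix the power spectrum of ordered eigenlevels. We ask how many correlation functions are really needed. We consider all ensembles of $N$ levels on a circle whose correlation functions up to order $k$ are exactly those of random diagonal matrices (RDM), and study their power spectrum at a discrete Fourier frequency $0<\omega\le\pi$ as $N\to\infty$. For $\omega\ll N^{-1/2}$, four correlation functions force the RDM value, while three do not. For $\omega\gg N^{-1/2}$, the required order has a sharp threshold at $k_*=2N\sin^2(\omega/4)$. For every $k\ge4$, the largest possible ratio of the power spectrum to its RDM value is of order $1+N\omega^2/k$. For spectra truncated to $L$ levels, with $L\omega^2\to\infty$, the threshold is of order $L\omega^2$.

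## 1. Introduction

Spectral statistics come in two kinds. The number variance and the form factor disregard the ordering of eigenlevels and are functionals of the two-point correlation function [1]. Other statistics refer to the levels by their rank. Among these is the *power spectrum*, which treats ordered levels as a time series [2, 3]. The distinction matters for integrable systems. Their spectra are conjectured to be Poissonian [4], but the classical theorems on flat tori [5, 6], as well as recent work in three dimensions [7], concern pair correlations.

Faleiro *et al.* [8] proposed to express the power spectrum $S$ through the form factor $K$. At small frequencies their approximation reads
$$\omega^2S(\omega)\approx K(\omega/2\pi).\tag{1.1}$$
Riser, Osipov and Kanzieper [9, 10] objected that correlations of all orders enter $S(\omega)$, increasingly so as $\omega$ grows. Riser and Kanzieper [11] then computed both sides of (1.1) for random diagonal matrices. For spectra truncated to $L$ levels, they found that (1.1) fails at $\omega\sim L^{-1/2}$. For complete spectra, it holds at all $\omega\ll1$.

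A comparison within one ensemble cannot show whether one statistic *determines* another. For that, one has to fix the correlation functions and vary everything else.

**Definition 1.1.** For $k\ge2$, let $\mathcal P_{N,k}$ be the set of permutation-invariant laws $\mu$ of $(x_1,\dots,x_N)\in[0,N)^N$ under which any $\min(k,N)$ of the levels are independent and uniform. Let $\mu_0$ be the law of $N$ independent uniform levels. Thus $\mu\in\mathcal P_{N,k}$ has the same correlation functions as $\mu_0$ up to order $k$. ■

As in Refs. [9–11], we tune the spectrum by measuring it from one of its levels.

**Definition 1.2.** Regard $[0,N)$ as a circle, and let $0=\varepsilon_0<\varepsilon_1<\dots<\varepsilon_{N-1}$ be the ordered values of $x_j-x_N$ modulo $N$. For $1\le L\le N-1$ and $0<\omega\le\pi$, set
$$S_{\mu;L}(\omega)=\frac1L\Big\langle\Big|\sum_{\ell=1}^L(\varepsilon_\ell-\ell)z^\ell\Big|^2\Big\rangle_\mu,\qquad z=e^{i\omega}.$$
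The spectrum is *complete* if $L=N-1$. In this case, put
$$\mathcal R_\mu=\frac{S_{\mu;N-1}(\omega)}{S_{\mu_0;N-1}(\omega)},\qquad \mathcal R^+=\sup_{\mu\in\mathcal P_{N,k}}\mathcal R_\mu,\qquad \mathcal R^-=\inf_{\mu\in\mathcal P_{N,k}}\mathcal R_\mu.$$
We call $\omega$ a *Fourier frequency* if it is a multiple of $2\pi/N$. ■

Under $\mu_0$, the tuned sequence is the unfolded spectrum of a random diagonal matrix of size $N-1$, scaled to unit mean spacing. We say that $k=k(N)$ correlation functions *determine* the power spectrum at $\omega=\omega(N)$ if $\mathcal R^\pm\to1$ as $N\to\infty$.

Our main result, Theorem 5.1, shows that at Fourier frequencies this is decided by the number
$$k_*=2N\sin^2(\omega/4).\tag{1.2}$$

| Frequency | Determined if | Not determined if |
|---|---|---|
| $N\omega^2\to0$ | $k\ge4$ | $k\le3$ |
| $N\omega^2\to{\rm const}>0$ | $k\to\infty$ | $k$ is bounded |
| $N\omega^2\to\infty$ | $k\ge(1+\delta)k_*$ | $k\le(1-\delta)k_*$ |

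Here $\delta>0$ is arbitrary but fixed. At $\omega=2\pi/3$, for instance, one needs the correlation functions up to order $N/2$, asymptotically. Theorem 5.2 shows that $\mathcal R^+$ is of order $1+N\omega^2/k$ for all $k\ge4$. Theorem 5.3 locates the threshold for truncated spectra up to a constant factor.

The closest earlier results belong to the theory of $k$-wise independence. Boppana, Håstad, Lee and Viola [12] found that the sum of $n$ bits that are $k$-wise independent can be confined to a residue class modulo $m$ for $k$ up to order $n/m^2$. Gopalan, Kane and Meka [13] used bounded independence to control averages of products of small total variance. The scale $N\omega^2$ can be anticipated from these works. They do not give the constant in (1.2). Moreover, bounds for a single level count lose a factor of order $N$ when inserted directly into the power spectrum. Our example with $k=3$ uses a construction of Pătraşcu and Thorup [14], who found a gap between three- and four-wise independence in a hashing problem.

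Section 2 rewrites the power spectrum in terms of the counting function. Section 3 proves the estimates valid throughout $\mathcal P_{N,k}$, and Section 4 constructs ensembles showing that they are sharp. Section 5 assembles the theorems and returns to the approximation (1.1). Appendix A treats a problem about the binomial law that is needed in Section 4.

Throughout, $c$ and $C$ are positive constants, absolute unless subscripts indicate otherwise. We write $\|F\|_\mu=\langle|F|^2\rangle_\mu^{1/2}$ and abbreviate the subscript $\mu_0$ to $0$.

## 2. Power spectrum for spectra with Poisson correlations up to a finite order

### 2.1. Level spacings

Put $\varepsilon_N=N$ and $s_\ell=\varepsilon_\ell-\varepsilon_{\ell-1}$.

**Lemma 2.1.** *For $\mu\in\mathcal P_{N,k}$, the law of $(s_1,\dots,s_N)$ is invariant under cyclic shifts.*

*Proof.* The levels are almost surely distinct. Given the set of levels, $x_N$ is a uniformly chosen element of it. So is the next level along the circle, and tuning at that level shifts the spacings cyclically. □

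Hence $\langle\varepsilon_\ell\rangle_\mu=\ell$, and the spacings are infinitely stationary in the sense of Ref. [11]. Definition 1.2 therefore agrees with the tuned power spectrum of Ref. [11], whatever the number of skipped low-lying levels.

**Lemma 2.2.** *Let $n$ independent uniform points cut an interval of length $b$ into gaps $\sigma_0,\dots,\sigma_n$, and let $X=\sum_\ell\alpha_\ell\sigma_\ell$ with $\alpha_\ell\in\mathbb C$. Then $\langle X\rangle=b\sum\alpha_\ell/(n+1)$ and*
$$ {\rm var}\,X=\frac{b^2}{(n+1)(n+2)}\Big(\sum|\alpha_\ell|^2-\frac{|\sum\alpha_\ell|^2}{n+1}\Big),\qquad \langle|X-\langle X\rangle|\rangle\ge c\sqrt{{\rm var}\,X}.$$

*Proof.* The mean follows from symmetry. For the rest, we may take $\alpha_\ell$ real with zero sum. Write $\sigma_\ell=bE_\ell/\Sigma$, where the $E_\ell$ are independent standard exponentials. Their sum $\Sigma$ is independent of the gaps, so
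$$\langle X^q\rangle\langle\Sigma^q\rangle=b^q\Big\langle\Big(\sum\alpha_\ell(E_\ell-1)\Big)^q\Big\rangle.$$
The case $q=2$ gives the variance, and $q=4$ gives $\langle X^4\rangle\le9\langle X^2\rangle^2$. Finally, Hölder's inequality gives $\langle X^2\rangle^3\le\langle|X|\rangle^2\langle X^4\rangle$. □

### 2.2. Power spectrum and the counting function

All intervals have the form $I=[s,t)\subset[0,N)$. Let
$$n(x)=\#\{j:x_j<x\},\qquad D(x)=n(x)-x,$$
and write $n(I)$, $D(I)$ for the increments over $I$. With $dD=\sum_j\delta_{x_j}-dx$, define
$$A=\int_0^Nz^{n(x)}dx,\qquad Y(I)=\int_Iz^{n(x)}dD(x),\qquad Z(I)=\int_Ie^{i\omega x}dD(x).$$

**Lemma 2.3.** *At a Fourier frequency, $|A|=|\sum_{\ell=1}^N(s_\ell-1)z^\ell|$ and*
$$A=-Y([0,N)),\qquad \mathcal R_\mu=\frac{N+1}{N^2}\|A\|_\mu^2.\tag{2.1}$$

*Proof.* We have $z^N=1$ and $\sum_{\ell=1}^Nz^\ell=0$. Thus the atoms of $dD$ contribute zero to $Y([0,N))$. Summation by parts gives
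$$(1-z)\sum_{\ell=1}^{N-1}(\varepsilon_\ell-\ell)z^\ell=\sum_{\ell=1}^Ns_\ell z^\ell,$$
and the right side equals $A$ up to a power of $z$. By Lemma 2.2 with $n=N-1$, its mean square under $\mu_0$ is $N^2/(N+1)$. □

A function has *degree at most $d$* if it is a finite sum of bounded measurable functions, each depending on at most $d$ levels. For $\mu\in\mathcal P_{N,k}$, functions of degree at most $k$ have the same mean under $\mu$ and $\mu_0$. Those of degree at most $k/2$ have the same norm. A *linear statistic* will mean a function $\int f\,dD$ with $f$ bounded and deterministic. It has degree at most one, mean zero, and squared norm at most $\int|f|^2dx$.

## 3. What $k$ correlation functions determine

The frequency $0<\omega\le\pi$ is arbitrary in this section.

### 3.1. Discretization by means of four-point correlations

Divide an interval $I$ of length $B$ into $m$ equal intervals $I_j$ with left endpoints $t_j$, and set
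$$Y_m=\sum_{j=1}^me^{i\omega D(t_j)}Z(I_j).$$
We compare $Y_m$ with $Y(I)$ by dyadic refinement, as is done in rough integration [15]. The difficulty is that only four moments are available.

**Lemma 3.1.** *If $\mu\in\mathcal P_{N,4}$ and $m\ge1$ is a power of two, then*
$$\|Y(I)-Y_m\|_\mu\le C\omega B\,(1+\omega\sqrt B)^{1/2}m^{-1/8}.$$

*Proof.* Since $D$ is left-continuous and $z^{n(x)}=e^{i\omega D(x)}e^{i\omega x}$, we have $Y_m\to Y(I)$ pointwise. It therefore suffices to prove the bound for $T=Y_{2m}-Y_m$ and sum over $m,2m,4m,\dots$.

Put $w=B/m$. Let $\xi_j$ and $\xi'_j$ be the increments of $D$ over the left and right halves of $I_j$. Let $\zeta_j$ be the value of $Z$ on the right half. Then
$$T=\sum_je^{i\omega D(t_j)}(e^{i\omega\xi_j}-1)\zeta_j.$$

*Moments.*—Consider two or four linear statistics with $|f|\le1$, each supported in one of the $2m$ half-intervals. Suppose that $d$ distinct half-intervals occur. Under $\mu_0$, their joint cumulant is $N$ times that of the functions $f$ at one uniform point. By the moment–cumulant formula, it is $O(w(w/N)^{d-1})$. Also, $w/N\le1/m$.

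A fourth moment is the sum of three pairings and the fourth cumulant. Hence $\langle\xi_j\zeta_j\overline{\xi_l\zeta_l}\rangle$ is $O(w^2)$ for $j=l$ and $O(w^2/m^2)$ otherwise. For any set $G$ of indices, this gives
$$\Big\|\sum_{j\in G}\xi_j\zeta_j\Big\|_\mu\le Cw\sqrt{|G|}.\tag{3.1}$$
The same holds with $\xi'_j$ in place of $\zeta_j$.

*First absolute moment.*—Split the indices into $O(\sqrt m)$ groups $G$, each consisting of $O(\sqrt m)$ consecutive indices. Let $t_G$ be the first left endpoint in $G$. Then
$$\Big|T-i\omega\sum_Ge^{i\omega D(t_G)}\sum_{j\in G}\xi_j\zeta_j\Big|\le\omega^2\sum_G\sum_{j\in G}\big(|\xi_j|+|D(t_j)-D(t_G)|\big)|\xi_j\zeta_j|.$$
The bracket on the right has norm $O(m^{1/4}w^{1/2})$. By (3.1) and the Cauchy–Schwarz inequality,
$$\langle|T|\rangle_\mu\le C\omega B(1+\omega\sqrt B)m^{-1/4}.\tag{3.2}$$

*A concentrated majorant.*—We claim that there are a function $Q$ and a number $q\in[0,B]$ such that
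$$|T|\le\omega Q,\qquad\|Q-q\|_\mu\le CBm^{-1/2}.\tag{3.3}$$

If $w\ge1$, take $Q=\sum_j(\xi_j^2+|\zeta_j|^2)$ and $q=\langle Q\rangle$. Each of the $2m$ squares has variance $O(w^2)$. Two different squares have covariance $O(w^4/N^2+w^2/N)=O(w^2/m)$, since $m\le N$. Thus ${\rm var}\,Q=O(mw^2)$, as required.

If $w<1$, note that $|\xi_j|\le\xi_j+w$ and $|\zeta_j|\le\xi_j'+w$. Take $q=mw^2$ and
$$Q=\sum_j(\xi_j+w)(\xi'_j+w)=\sum_j\xi_j\xi_j'+wD(I)+mw^2.$$
Now (3.3) follows from (3.1) and $\|D(I)\|_\mu\le\sqrt B\le\sqrt m$.

By (3.3), $|T|\le\min(|T|,\omega B)+\omega|Q-q|$. Therefore
$$\|T\|_\mu\le(\omega B\langle|T|\rangle_\mu)^{1/2}+C\omega Bm^{-1/2},$$
and (3.2) completes the proof. □

### 3.2. Exponential of a level count

**Lemma 3.2.** *Let $J$ be an interval, $p=|J|/N$ and $\sigma^2=Np(1-p)$. Suppose that $\delta>0$, $k\ge4$ and*
$$k\ge8(1+\delta)\sigma^2\sin^2(\omega/4).$$
*Then, for $\mu\in\mathcal P_{N,k}$ and linear statistics $U,V$,*
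$$\big|\langle e^{i\omega D(J)}U\overline V\rangle_\mu-\langle e^{i\omega D(J)}U\overline V\rangle_0\big|\le C_\delta e^{-c_\delta k}\|U\|_0\|V\|_0.$$

*Proof.* We give half of the phase to each of $U$ and $V$, and approximate both factors by functions of degree below $k/2$. The error is estimated through a residual, as for Krylov approximations of the matrix exponential [16].

Let $L^2(\mu_0)=\bigoplus_d\mathcal H_d$ be the Hoeffding decomposition [17]. The component of $F$ in $\mathcal H_d$ is $F^{(d)}=\sum_{|S|=d}F_S$, where $F_S$ depends on the levels with labels in $S$ and has mean zero in each of them. Put $r=\lfloor k/2\rfloor-1$ and $\Pi F=\sum_{d\le r}F^{(d)}$. This projection is defined pointwise, by integrating out variables.

Write $X=D(J)$ and $F_t=e^{itX}U$ for $|t|\le\omega/2$. Put
$$\rho=1+\delta,\qquad\lambda=4\sigma^2\sin^2(\omega/4)\le k/(2\rho).$$

*High components of $F_t$.*—The sum $\sum_d\rho^d\|F^{(d)}\|_0^2$ is the squared norm of $F$ in the $N$-th tensor power of the one-level inner product
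$$(f,g)_\rho=\rho\langle f\bar g\rangle-(\rho-1)\langle f\rangle\langle\bar g\rangle.$$
Write $U=\sum_ju(x_j)$ with $\langle u\rangle=0$, so that $\|U\|_0^2=N\langle|u|^2\rangle$. The function $f=e^{it1_J}$ has variance $v=4p(1-p)\sin^2(t/2)\le\lambda/N$. Moreover,
$$(f,f)_\rho=1+\delta v,\qquad(fu,fu)_\rho\le\rho\langle|u|^2\rangle,\qquad|(fu,f)_\rho|^2\le\delta^2v\langle|u|^2\rangle.$$
Up to a constant phase, $F_t$ is a sum of $N$ products, each with one factor $fu$ and $N-1$ factors $f$. Hence
$$\sum_{d\ge r}\|F_t^{(d)}\|_0^2\le\rho^{-r}e^{\delta\lambda}(\rho+\delta^2\lambda)\|U\|_0^2\le C_\delta e^{-c_\delta k}\|U\|_0^2.\tag{3.4}$$
The last step uses $r\ge k/2-2$ and $\log\rho>\delta/\rho$.

*The residual.*—Multiplication by $X$ is self-adjoint and maps $\mathcal H_d$ into $\mathcal H_{d-1}\oplus\mathcal H_d\oplus\mathcal H_{d+1}$. For $F\in\mathcal H_r$ and $|S|=r+1$,
$$(XF)_S=\sum_{j\in S}(1_J(x_j)-p)F_{S\setminus\{j\}}.$$
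By the Cauchy–Schwarz inequality, the block $\mathcal H_r\to\mathcal H_{r+1}$ has norm at most $\sigma\sqrt{r+1}$, and so does its adjoint. Consider
$$E_t=\Pi(XF_t)-X\Pi F_t=\Pi\big(XF_t^{(r+1)}\big)-(1-\Pi)\big(XF_t^{(r)}\big).$$
By (3.4), $\|E_t\|_0\le C_\delta\sigma e^{-c_\delta k}\|U\|_0$. Since $E_t$ has degree at most $r+1\le k/2$, the same bound holds for $\|E_t\|_\mu$.

Now $\partial_t(e^{-itX}\Pi F_t)=ie^{-itX}E_t$ pointwise, and $\Pi U=U$. Integrating in $t$ and using $\sigma\omega\le C\sqrt k$, we get
$$\|F_t-\Pi F_t\|_\mu\le C_\delta e^{-c_\delta k}\|U\|_0.$$
This holds for $\mu_0$ too. Write $e^{i\omega X}U\overline V=(e^{i\omega X/2}U)\overline{(e^{-i\omega X/2}V)}$ and replace both factors by their projections. Under either law, the error is within the asserted bound. The resulting product has degree at most $k$, so its two means coincide. □

### 3.3. Comparison with random diagonal matrices

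**Proposition 3.3.** *Let $I=[s,s+B)$ and $H=Y(I)+\kappa e^{i\omega D(s)}D(I)$, where $\kappa$ is a constant with $|\kappa|\le1$. Then $\|H\|_0\le4\sqrt B$. If $\delta>0$, $k\ge4$ and*
$$k\ge8(1+\delta)\min(B,N/4)\sin^2(\omega/4),$$
*then every $\mu\in\mathcal P_{N,k}$ satisfies*
$$\big|\|H\|_\mu-\|H\|_0\big|\le C_\delta\sqrt B\,\min\big(\omega\sqrt B,\,e^{-c_\delta k}\big).$$

*Proof.* Under $\mu_0$, the counting process has intensity $(N-n(x))/(N-x)$. Thus $dD=d\mathcal M-D(x)\,dx/(N-x)$, where $\mathcal M$ is the compensated counting process. The integrand $z^{n(x)}$ is predictable, and $\|D(x)\|_0^2\le N-x$. The martingale isometry gives
$$\|Y(I)\|_0\le\sqrt B+\int_I(N-x)^{-1/2}dx\le3\sqrt B.$$
This proves the first claim.

Let $H_m$ be $H$ with $Y(I)$ replaced by $Y_m$. It is a sum of $m+1$ terms $e^{i\omega D(t)}U$, where $t\in I$ and $U$ is a linear statistic. The norms of these terms sum to at most $2\sqrt{mB}$. Every subinterval of $I$ has $\sigma^2\le\min(B,N/4)$, so Lemma 3.2 yields
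$$\big|\|H_m\|_\mu^2-\|H_m\|_0^2\big|\le C_\delta mBe^{-c_\delta k}.$$
Choose a power of two $m$ comparable to $e^{c_\delta k/2}$. Our hypothesis implies $\omega^2B\le Ck$. By Lemma 3.1, $\|H-H_m\|/\sqrt B$ is then exponentially small in $k$ under both laws. This gives the exponential bound.

The other bound needs proof only if $\omega\sqrt B\le1$. It follows from Lemma 3.1 with $m=1$, because $|H_1|^2$ has degree at most two. □

## 4. What $k$ correlation functions leave undetermined

In this section $\omega$ is a Fourier frequency. Moving a level from one side of a spectral segment to the other shifts all ranks within the segment. This rotates the segment's contribution to $A$ by the angle $\omega$. We shall steer such rotations without changing the first $k$ correlation functions.

### 4.1. Perturbations that preserve correlation functions

Let $\nu$ be binomial with parameters $(M,1/2)$, and let $\mathbb E$ denote its expectation. Call a real function $\psi$ on $\{0,\dots,M\}$ *admissible* if $|\psi|\le1$ and $\mathbb E[\psi(\nu)\nu^d]=0$ for $0\le d\le k$. Choose an admissible $\psi_M$ that maximizes $|\mathbb E[\psi(\nu)z^\nu]|$, and put
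$$\beta_M=\mathbb E[\psi_M(\nu)z^\nu].$$
Appendix A proves lower bounds for $|\beta_M|$.

**Lemma 4.1.** *Let $I,I'$ be disjoint intervals of equal length, $\nu=n(I)$ and $M=n(I)+n(I')$. Let $\mathcal F$ be generated by the labels of the levels in $I\cup I'$ and the positions of all other levels. If $h$ is bounded and $\mathcal F$-measurable, then $h\psi_M(\nu)$ is orthogonal in $L^2(\mu_0)$ to every function of degree at most $k$.*

*Proof.* Condition on $\mathcal F$, so that $\nu$ is binomial $(M,1/2)$. Averaging a function of degree at most $k$ over the positions within $I$ and within $I'$ gives a multilinear polynomial of degree at most $k$ in the indicators $1_I(x_j)$. Given $\nu$, a product of $d$ distinct indicators has mean $\binom\nu d/\binom Md$. This is a polynomial in $\nu$ of degree $d$. □

For an interval $J=[s,t)$, let $\mathsf E_J$ average over the positions of the levels in $J$, with their labels and all other levels fixed. Then $\mathsf C_J=1-\mathsf E_J$ is an orthogonal projection in $L^2(\mu_0)$. Put
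$$A_J=\int_Jz^{n(x)-n(s)}dx,\qquad\widetilde A_J=\mathsf C_JA_J.$$
Given $n(J)$, Lemma 2.2 describes $A_J$, with $\alpha_\ell=z^\ell$.

### 4.2. Correlating two opposite segments

**Proposition 4.2.** *Fix $0<\eta<1/8$ and $a>0$. Let $\omega\ge aN^{-1/2}$, and let $\gamma$ be the minimum of $|\beta_M|$ over $(1-4\eta)N\le M\le N$. For $N\ge C_{\eta,a}$,*
$$\mathcal R^+\ge1+c_\eta\gamma,\qquad\mathcal R^-\le1-c_\eta\gamma.$$

*Proof.* Divide $[0,N)$ into consecutive intervals $J_1,I,J_2,I'$ with $|J_1|=|J_2|=\eta N$ and $|I|=|I'|$. Write $n_1=n(J_1)$, $n_2=n(J_2)$, $\nu=n(I)$ and $M=N-n_1-n_2$. Then
$$A=A_{J_1}+z^{n_1}A_I+z^{n_1+\nu}A_{J_2}+z^{n_1+\nu+n_2}A_{I'}.$$
Centring in both $J_1$ and $J_2$ leaves just one cross term of $|A|^2$:
$$\mathsf C_{J_1}\mathsf C_{J_2}|A|^2=2\,{\rm Re}(z^\nu X),\qquad X=z^{n_1}\overline{\widetilde A_{J_1}}\,\widetilde A_{J_2}.$$

Let $\mathcal G$ be the event that $n_1,n_2\in[\eta N/2,2\eta N]$. Its probability tends to one. Define
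$$g=\tfrac14\,1_{\mathcal G}\,\psi_M(\nu)\,\mathsf C_{J_1}\mathsf C_{J_2}\,{\rm sgn}\,{\rm Re}(\beta_MX).$$
This function is permutation invariant, and $|g|\le1$. By Lemma 4.1, both $(1+g)\mu_0$ and $(1-g)\mu_0$ belong to $\mathcal P_{N,k}$. Moving the projections onto $|A|^2$ and averaging over $\nu$, we obtain
$$\langle g|A|^2\rangle_0=\tfrac12\langle1_{\mathcal G}|{\rm Re}(\beta_MX)|\rangle_0.\tag{4.1}$$

To bound this from below, let $n\in[\eta N/2,2\eta N]$, $|u|=1$ and $\alpha_\ell={\rm Re}(uz^\ell)$. If $\omega<\pi$, then $2\omega$ is at distance at least $2\pi/N$ from $2\pi\mathbb Z$. Consequently,
$$\sum_{\ell=0}^n\alpha_\ell^2\ge\frac12\Big(n+1-\Big|\sum_{\ell=0}^nz^{2\ell}\Big|\Big)\ge c_\eta N.$$
If $\omega=\pi$ and $u=\pm1$, the sum of squares equals $n+1$. In both cases $|\sum\alpha_\ell|\le\pi/\omega$, so $|\sum\alpha_\ell|^2/(n+1)\le C_{\eta,a}$.

By Lemma 2.2, given counts in $\mathcal G$, the means of $|{\rm Re}(u\widetilde A_{J_1})|$ and $|{\rm Re}(u\widetilde A_{J_2})|$ are at least $c_\eta\sqrt N$. At $\omega=\pi$ all factors in (4.1) are real, so real $u$ suffice. Averaging first over $J_2$ and then over $J_1$ shows that (4.1) is at least $c_\eta\gamma N$. Now apply (2.1). □

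### 4.3. Aligning many segments

**Proposition 4.3.** *For every $k\ge2$, we have $\mathcal R^+\ge cN\omega^2/k$.*

*Proof.* Let $m=\lfloor N\omega^2/(C_0k)\rfloor$, where $C_0$ is a large absolute constant. Since $\mathcal R^+\ge1$, we may assume $m\ge1$. Divide $[0,N)$ into $m$ equal cells with left endpoints $t_j$. Divide the $j$-th cell into consecutive intervals $I_j,J_j,I'_j$, each of length $b=N/(3m)$. Note that $b\omega^2\ge C_0k/3$.

Put $\nu_j=n(I_j)$ and $M_j=n(I_j)+n(I'_j)$. Let $\mathcal G_j$ be the event that $M_j\ge b$ and $b/2\le n(J_j)\le2b$. If $C_0$ is large enough, then:

- $\mu_0(\mathcal G_j)\ge1/2$, by Chebyshev's inequality;
- $|\beta_{M_j}|\ge c$ on $\mathcal G_j$, by Proposition A.1 with $\delta=1/2$;
- $\mathsf E_{J_j}|\widetilde A_{J_j}|\ge c\sqrt b$ on $\mathcal G_j$, by Lemma 2.2 and $|\sum z^\ell|\le\pi/\omega$.

Hence $X_j=1_{\mathcal G_j}\beta_{M_j}z^{n(t_j)}\widetilde A_{J_j}$ satisfies $\langle|X_j|\rangle_0\ge c\sqrt b$. We can thus choose $u\in\{1,i\}$ such that $\sum_j\langle|{\rm Re}(uX_j)|\rangle_0\ge cm\sqrt b$. Define
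$$g_j=\tfrac12\psi_{M_j}(\nu_j)\,\mathsf C_{J_j}\,{\rm sgn}\,{\rm Re}(uX_j),\qquad d\mu=\prod_{j=1}^m(1+g_j)\,d\mu_0.$$

The density is nonnegative and permutation invariant. For $l\ne j$, the function $g_l$ depends on the levels in $I_j\cup I'_j$ only through $M_j$. Lemma 4.1 therefore applies to every nonempty product of distinct $g_j$, and $\mu\in\mathcal P_{N,k}$.

Given the allocation of labels to cells, the cells are independent under $\mu_0$, and each $g_j$ has mean zero. If $A_{(j)}$ is the contribution of the $j$-th cell to $A$, it follows that
$$\langle A\rangle_\mu=\langle A\rangle_0+\sum_j\langle g_jA_{(j)}\rangle_0.$$
Lemma 2.2 gives $\langle A\rangle_0=N/(N+1)>0$. Also, $\mathsf C_{J_j}A_{(j)}=z^{n(t_j)+\nu_j}\widetilde A_{J_j}$. As in (4.1), we get
$${\rm Re}\big(u\langle A\rangle_\mu\big)\ge\tfrac12\sum_j\langle|{\rm Re}(uX_j)|\rangle_0\ge cm\sqrt b.$$
Thus $\|A\|_\mu^2\ge cmN$, and (2.1) finishes the proof. □

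### 4.4. An ensemble with Poisson three-point correlations

**Proposition 4.4.** *There is $\mu\in\mathcal P_{N,3}$ such that, uniformly over the Fourier frequencies $\omega=2\pi j/N$,*
$$\mathcal R_\mu=\frac54-\frac4{\pi^2j^2}\,1_{\{j\ {\rm odd}\}}+O(N^{-1}).$$

*Proof.* We use the splitting rule of Ref. [14]. Let $p_N=1/N$ for even $N$ and $p_N=1/(N+1)$ for odd $N$. With probability $p_N$, put all levels in one half of $[0,N)$. Otherwise, split them between the halves as evenly as possible. Treat the two halves and all labels symmetrically, and place the levels independently and uniformly within their halves.

Record the half containing each level by a sign. Products of an odd number of signs have mean zero. By the choice of $p_N$, the sum of the signs has mean square $N$, so products of two distinct signs have mean zero too. Any three signs are therefore independent, and $\mu\in\mathcal P_{N,3}$.

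If one half is empty, it contributes $N/2$ to $A$. By Lemma 2.2, the other half contributes a term with mean $O(1)$ and variance $O(N)$. This event therefore adds $N/4+O(1)$ to $\|A\|_\mu^2$.

For an even split, each half contains $n=N/2+O(1)$ levels, and
$$\frac1{n+1}\Big|\sum_{\ell=0}^nz^\ell\Big|=\varrho+O(N^{-1}),\qquad\varrho=\frac2{\pi j}1_{\{j\ {\rm odd}\}}.$$
Given the counts, the halves are independent. By Lemma 2.2, $A$ then has mean $\sum_{\ell=1}^Nz^\ell+O(1)=O(1)$ and variance $N(1-\varrho^2)+O(1)$. Adding the two contributions proves the claim. □

## 5. Thresholds for complete and truncated spectra

### 5.1. Complete spectrum

**Theorem 5.1.** *Let $N\to\infty$, let $\omega=\omega(N)$ be a Fourier frequency, and let $k=k(N)\ge2$.*

*(i) Suppose that $N\omega^2\to0$. Then $\mathcal R^\pm\to1$ if and only if $k\ge4$ for all large $N$. In that case, $\mathcal R^\pm=1+O(\omega\sqrt N)$.*

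*(ii) Suppose that $N\omega^2$ has a finite positive limit. Then $\mathcal R^\pm\to1$ if and only if $k\to\infty$.*

*(iii) Suppose that $N\omega^2\to\infty$. Let $k_*=2N\sin^2(\omega/4)$ and fix $0<\delta<1$. For all large $N$,*
$$k\ge(1+\delta)k_*\quad\Longrightarrow\quad|\mathcal R^\pm-1|\le C_\delta e^{-c_\delta k},$$
$$k\le(1-\delta)k_*\quad\Longrightarrow\quad\mathcal R^-\le1-c_\delta\ \text{ and }\ \mathcal R^+\ge1+c_\delta.$$

*Proof.* Apply Proposition 3.3 with $I=[0,N)$ and $\kappa=0$. By (2.1), whenever $k\ge\max(4,(1+\delta)k_*)$,
$$|\mathcal R^\pm-1|\le C_\delta\min(\omega\sqrt N,e^{-c_\delta k}).$$
This proves the sufficiency statements in all three cases.

Necessity in (i) follows from Proposition 4.4, whose main term differs from one by more than $0.15$ for every $j$.

In (ii), suppose that $k$ is constant along a subsequence. Along it, Proposition A.2 keeps the number $\gamma$ of Proposition 4.2, with $\eta=1/16$, bounded away from zero. Hence $\mathcal R^\pm\not\to1$.

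In (iii), suppose that $k\le(1-\delta)k_*$ and take $\eta=\delta/16$. For $M\ge(1-4\eta)N$, we have $k\le(1-\delta/2)\,2M\sin^2(\omega/4)$. Proposition A.1 gives $\gamma\ge c$, and Proposition 4.2 applies. □

**Theorem 5.2.** *For all $N\ge k\ge4$ and all Fourier frequencies,*
$$c\Big(1+\frac{N\omega^2}k\Big)\le\mathcal R^+\le C\Big(1+\frac{N\omega^2}k\Big).$$

*Proof.* The lower bound follows from Proposition 4.3 and $\mathcal R^+\ge1$. For the upper bound, divide $[0,N)$ into $q=\lceil8k_*/k\rceil$ equal intervals. Proposition 3.3 applies to each of them with $\delta=1$. Hence $\|A\|_\mu\le Cq\sqrt{N/q}$, and so $\mathcal R^+\le Cq$. □

### 5.2. Truncated spectrum

**Theorem 5.3.** *Let $1\le L\le N-1$.*

*(i) Let $L\to\infty$, with $0<\omega\le\pi$ and $k\ge\max(9,L\omega^2)$ allowed to vary. Suppose that either $k\to\infty$ or $L\omega^2\to0$. Then, uniformly in $N$,*
$$\sup_{\mu\in\mathcal P_{N,k}}\sin^2(\omega/2)\,\big|S_{\mu;L}(\omega)-S_{\mu_0;L}(\omega)\big|\to0.$$

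*(ii) For every $k\ge2$ and every Fourier frequency $\omega\ge2\pi/L$,*
$$\sup_{\mu\in\mathcal P_{N,k}}\sin^2(\omega/2)\,S_{\mu;L}(\omega)\ge\frac{cL\omega^2}k,\qquad\text{whereas}\qquad\sin^2(\omega/2)\,S_{\mu_0;L}(\omega)\le1.$$

*Proof.* Summation by parts gives
$$4\sin^2(\omega/2)\,S_{\mu;L}(\omega)=\frac{\|T\|_\mu^2}L,\qquad T=\sum_{\ell=1}^L\alpha_\ell(s_\ell-1),\quad\alpha_\ell=z^{\ell-1}-z^L.$$
By Lemma 2.2, $\|T\|_0^2\le4L$ at every frequency.

(i) Put $\Delta=1-1/N$. The $N-1$ points $\Delta\cdot((x_j-x_N)\bmod N)$, $j<N$, have a law in $\mathcal P_{N-1,k-1}$. In this part, $n$ and $D$ refer to these points. Since $k-1\ge\frac34L\omega^2$, Proposition 3.3 applies to them, with $\delta=1/2$, on every interval of length at most $L$. Define
$$H(t)=\int_{[0,t)}(z^{n(x)}-z^L)\,dD(x),\qquad\tau=\Delta\varepsilon_L.$$
Direct evaluation gives
$$H(\tau)=\sum_{\ell<L}\alpha_\ell-\Delta\sum_{\ell\le L}\alpha_\ell s_\ell=-\Delta T+O(1).$$
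Proposition 3.3 with $\kappa=-z^L$ gives $\|H(L)\|_\mu-\|H(L)\|_0=o(\sqrt L)$. It remains to show that $E=H(\tau)-H(L)$ has norm $o(\sqrt L)$, uniformly in $\mu$.

Since $k-1\ge8$, we have $\langle D(x)^8\rangle_\mu\le C(1+x)^4$. If $|\tau-L|>t$, then $|D|\ge t$ at $L+t$ or at $L-t$. Hence
$$\mu(|\tau-L|>t)\le C(L+t)^4t^{-8}.\tag{5.1}$$
As $|E|\le2(|\tau-L|+|D(L)|+1)$, it follows that $\langle|E|^3\rangle_\mu\le CL^{3/2}$. So it suffices to prove that $E/\sqrt L\to0$ in probability.

Fix a small $\theta>0$. Consider the grid $t_j=L+j\theta\sqrt L$, $|j|\le\lceil\theta^{-2}\rceil$, clipped to $[0,N-1]$. By (5.1), $\tau$ lies within its range with probability $1-O(\theta^8)$ for large $L$. By Proposition 3.3, $\|H(t_j)-H(L)\|_\mu\le C_\theta L^{1/4}$.

By Chebyshev's inequality, with probability $1-o(1)$ each grid interval contains at most $2\theta\sqrt L$ points. Then $H$ varies by at most $6\theta\sqrt L$ on each of them. Altogether, $\mu(|E|>7\theta\sqrt L)\le C\theta^8+o(1)$. Letting $\theta\to0$ proves (i).

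(ii) By Lemma 2.1, the $N$ sums $\hat s(\vartheta)=\sum_{\ell=1}^N(s_\ell-1)e^{i\vartheta\ell}$, with $\vartheta\in(2\pi/N)\mathbb Z$ modulo $2\pi$, are mutually orthogonal. In the expansion of $T$, the coefficient of $\hat s(\omega)$ has modulus
$$\frac1N\Big|\sum_{\ell=1}^L\alpha_\ell z^{-\ell}\Big|\ge\frac{L-\pi/\omega}N\ge\frac L{2N}.$$
Lemma 2.3 now gives $\|T\|_\mu^2/L\ge cL\mathcal R_\mu/N$. Proposition 4.3 completes the proof. □

**Remark 5.4.** At Fourier frequencies with $L\omega^2\to\infty$, the required order thus lies between $cL\omega^2$ and $L\omega^2$, however heavy the truncation. We have not found the sharp constant in this case. ■

### 5.3. Implications for the form factor approximation

At a Fourier frequency, every ensemble in $\mathcal P_{N,k}$ has the same form factor,
$$N^{-1}\Big\langle\Big|\sum_je^{i\omega x_j}\Big|^2\Big\rangle_\mu=1.$$

*Low frequencies.*—For $k\ge4$ and $\omega\sqrt N\le1$, Lemma 3.1 with $m=1$ gives
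$$N^{-1/2}\Big\|A+\sum_je^{i\omega x_j}\Big\|_\mu\le C\omega\sqrt N.$$
When $\omega\ll N^{-1/2}$, the random amplitudes behind the two sides of (1.1) therefore agree in mean square, up to sign. Still, Proposition 4.4 shows that the form factor alone does not guarantee (1.1), even at the lowest frequency.

*Higher frequencies.*—From $\omega\sim N^{-1/2}$ on, no bounded number of correlation functions suffices. The validity of (1.1) for complete RDM spectra at $N^{-1/2}\ll\omega\ll1$ thus rests on correlations up to order $N\omega^2/8$, asymptotically. The square-root scale that Ref. [11] detected after truncation is already present in complete spectra, where it limits what a fixed number of correlation functions can determine.

## Appendix A. Bounded functions with vanishing binomial moments

We use the notation of Section 4.1. Here $0<\omega\le\pi$ is arbitrary.

**Proposition A.1.** *Let $0<\delta<1$. If $k\le(1-\delta)\,2M\sin^2(\omega/4)$ and $M\omega^2\ge C_\delta$, then $|\beta_M|\ge c$.*

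*Proof.* We subtract from $z^\nu$ its projection onto polynomials with respect to the *square* of the binomial weight. Put
$$W(\nu)=\binom M\nu^2\Big/\binom{2M}M,\qquad\phi(\nu)=\binom M\nu\Big/\binom M{\lfloor M/2\rfloor},\qquad y=\nu-\frac M2.$$
The hypergeometric law $W$ has mean $M/2$ and variance at most $M/4$. Stirling's formula gives $\phi^2\le C\sqrt M\,W$ and $\mathbb E\phi\ge c$. Let $P$ be the orthogonal projection of $z^\nu$, in $L^2(W)$, onto the polynomials of degree at most $k$.

*Mean square of $P$.*—Consider the Bernoulli–Laplace operator (see Ref. [18])
$$\mathcal LF(\nu)=(M-\nu)^2\big(F(\nu)-F(\nu+1)\big)+\nu^2\big(F(\nu)-F(\nu-1)\big).$$
It is self-adjoint in $L^2(W)$, because $W(\nu)(M-\nu)^2=W(\nu+1)(\nu+1)^2$. It maps $\nu^d$ to $\lambda_d\nu^d$ plus lower powers, where $\lambda_d=d(2M+1-d)$. The orthogonal polynomials of $W$ are therefore its eigenfunctions, with increasing eigenvalues $\lambda_0,\dots,\lambda_M$.

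Put $d_*=2M\sin^2(\omega/4)\le M$ and
$$\Lambda=M^2\sin^2(\omega/2)=d_*(2M-d_*).$$
Direct calculation gives
$$(\mathcal L-\Lambda)z^\nu=\big(4y^2\sin^2(\omega/2)+2iMy\sin\omega\big)z^\nu.$$
Since $|y|\le M/2$, the right side has norm at most $CM^{3/2}\omega$. On the other hand, once $M\ge2/\delta^2$,
$$\Lambda-\lambda_k=(d_*-k)(2M-d_*-k)-k\ge(\delta^2M-1)d_*\ge c_\delta M^2\omega^2.$$
The eigenfunction expansion now yields
$$\|P\|_W\le\frac{C_\delta}{\omega\sqrt M}.\tag{A.1}$$

*Supremum of $\phi P$.*—Let $f=\sqrt W P$, extended by zero to $\mathbb Z$. Write $\|\cdot\|$ for the norm of $\ell^2(\mathbb Z)$, and put $\nabla f(\nu)=f(\nu+1)-f(\nu)$. Define
$$G(\nu)=(\nu+1)f(\nu+1)-(M-\nu)f(\nu)=\frac M2\nabla f(\nu)+(yf)(\nu+1)+(yf)(\nu).$$
Summation by parts gives $\|G\|^2=(\mathcal LP,P)_W\le\Lambda\|f\|^2$. Expanding the square gives
$$\|G\|^2=\sum_{\nu=0}^{M-1}(\nu+1)(M-\nu)|\nabla f(\nu)|^2+\sum_{\nu=0}^M(4y^2-M)|f(\nu)|^2.$$
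As $M\omega^2\ge1$, these two relations imply $\|yf\|\le CM\omega\|f\|$. The second expression for $G$ then gives $\|\nabla f\|\le C\omega\|f\|$. Since $\max|f|^2\le2\|f\|\|\nabla f\|$, we conclude from (A.1) that
$$\max|\phi P|^2\le C\sqrt M\,\omega\|P\|_W^2\le\frac{C_\delta}{\omega\sqrt M}.\tag{A.2}$$

*The admissible function.*—Let $\Psi=\phi\,(z^\nu-P)$. For any function $F$,
$$\mathbb E[\Psi\overline F]=\mathbb E[\phi]\,(z^\nu-P,F)_W.$$
Thus the binomial moments of $\Psi$ vanish up to order $k$. If $M\omega^2$ is large enough in terms of $\delta$, then (A.1) and (A.2) give
$$|\Psi|\le2,\qquad\mathbb E[\Psi z^{-\nu}]=\mathbb E[\phi]\,(1-\|P\|_W^2)\ge c.$$
Both $\frac12{\rm Re}\,\Psi$ and $\frac12{\rm Im}\,\Psi$ are admissible, and one of them proves the claim. □

**Proposition A.2.** *If $k$ is fixed, $M\to\infty$ and $M\omega^2$ stays in a compact subset of $(0,\infty)$, then $\liminf|\beta_M|>0$.*

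*Proof.* We use linear programming duality, a standard tool for $k$-wise independence [19]. Suppose that $\beta_M\to0$ and $\omega\sqrt M\to a>0$ along a subsequence. Let $X_M=(\nu-M/2)/\sqrt M$. It converges in law, with all moments, to a nondegenerate Gaussian variable $X$. Duality gives
$$\min_{\deg P\le k}\mathbb E\big|\cos(\omega\sqrt MX_M)-P(X_M)\big|=\max_{\psi\ {\rm admissible}}\mathbb E\big[\psi(\nu)\cos(\omega\sqrt MX_M)\big]\le|\beta_M|.$$
On the finite-dimensional space of these polynomials, the norms $\mathbb E|P(X_M)|$ converge locally uniformly to the norm $\mathbb E|P(X)|$. The minimizers therefore have bounded coefficients. Any limit point $P$ satisfies $\cos(aX)=P(X)$ almost surely, which is impossible. □
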